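# How Many Treatments Can Be Fused? Sharp Computational Limits for Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment fusion learns an individualized treatment rule from $K$ small treatment arms by merging equivalent arms and passing the merged data to an existing learner. We determine how much data a procedure of this kind can save. We assume a fixed number of groups of comparable size, propensity scores of order $1/K$, and doubly robust scores with bias at most $n^{-1/2}$.

Suppose first that the learner optimizes over a finite policy class of log-size $H$ and may be called $Q$ times, with $C\le\log Q\le cH$ and $n\ge K\log K$. The minimax regret is then of order $\sqrt{HK/(n\min\{K,\log Q\})}$, capped at one. Thus $Q$ calls pool only $\log Q$ treatments, however they are chosen. If learning parity with low noise is hard, a similar barrier holds for every polynomial-time method.

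The answer changes when the learner can fit the outcome functions from approximate moments. For every such learner, a new iterative procedure pools $\sqrt{K\log Q}$ treatments, up to logarithmic factors and additive terms in the sample size. In particular, it pools about $\sqrt K$ treatments with polynomially many runs. No procedure that treats such a learner as a black box pools more in the worst case. All our lower bounds hold in randomized trials with two groups.

## 1 Introduction

An individualized treatment rule (ITR) chooses a treatment from a patient's covariates. When treatments are few, good rules can be learned by fitting outcome models or by maximizing a doubly robust estimate of the value (Athey & Wager, 2021; Zhou et al., 2023). When the number $K$ of treatments is large, each arm holds only about $n/K$ patients. A method that needs $n_0$ patients for a few treatments may then need $Kn_0$.

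Many treatments, however, act alike. Ma et al. (2022) and Zhu et al. (2025) assume that the treatments form a few unknown groups with a common outcome function. Zhu et al. fuse the treatments with a calibration-weighted linear working model and then apply an arbitrary ITR learner to the fused arms. The appeal of this design is its modularity: the analyst keeps a trusted learner and hopes to pay $n_0$ instead of $Kn_0$. Their regret bound takes a correct grouping as given, and their fusion theory requires linear projections to distinguish the groups. They identify very small arms as an open difficulty and suggest an iterative procedure.

The difficulty is circular. The groups may differ in a way that only the learner can find, and the learner may need pooled data to find it. We ask how far any procedure built around a learner can break this circle. Informally, we say that a procedure *pools $k$ treatments* if it needs about $Kn_0/k$ patients. The answer depends on what the procedure can see of the learner.

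| Resources | Treatments pooled | Result |
|---|---|---|
| $Q$ calls to an optimizer over a finite policy class | of order $\min\{K,\log Q\}$ | Theorem 3.1 |
| Polynomial time and full knowledge of the class, for parities of $p$ covariates | $O(\log^2p)$, under a hardness assumption | Theorem 3.3 |
| $Q$ runs of a learner that works from approximate moments | $\min\{K,\sqrt{K\log Q}\}$, up to logarithms and additive terms | Theorems 3.6 and 3.7 |

The first row shows that no scheme for alternating between regrouping and refitting beats blind guessing by more than a constant factor in the worst case. The second shows that the barrier is not an artifact of hiding the policy class. The third gives an optimal way around it for learners whose intermediate computations, such as gradients, are visible.

### 1.1 Related work

**Many treatments.** Besides the papers above, Ladhania et al. (2023) cluster arms inside a forest, and Kramer et al. (2026) derive minimax rates for many mean potential outcomes under sparsity. These papers do not study the trade-off between sample size and computation.

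**Tasks with shared hypotheses.** Crammer & Mansour (2012) and Deng & Qiao (2024) show that a joint search over groupings and hypotheses needs a sample size that is additive in the number of tasks and the complexity of the class. Deng & Qiao prove that this search is NP-hard, and ask for hardness of learning itself. Theorems 3.1 and 3.3 give such hardness, for improper procedures, when tasks have comparable sample sizes. Their own model lets the learner sample one task heavily, and we do not settle their question in that model. Hazan & Koren (2016) prove lower bounds for optimization oracles in online learning.

**Mixtures from small batches.** Kong et al. (2020) and Jain et al. (2023) learn mixtures of linear regressions from small batches. We borrow their use of products of independent within-batch averages. In sparse Gaussian mixtures and sparse principal component analysis, a square-root loss and a trade-off with subexponential time are known (Fan et al., 2018; Ding et al., 2019). Theorem 3.6 obtains a trade-off of this form for every adaptive statistical query learner of correlational type (Kearns, 1998; Bshouty & Feldman, 2002), without linearity, sparsity or Gaussianity.

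## 2 Preliminaries

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathcal X$, $A\in\mathcal A=\{1,\dots,K\}$ and $|Y|\le1$. Let
$$\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad \mu_a(x)=\mathbb E\{Y(a)\mid X=x\}.$$
A possibly randomized rule $d$ has value $V(d)=\mathbb E\,\mu_{d(X)}(X)$ and regret $R(d)=\mathbb E\max_a\mu_a(X)-V(d)$.

Fix known constants $M\ge2$, $\kappa\in(0,1/3]$ and $\eta\in(0,1]$, and let $K\ge M$. The letters $c$ and $C$ denote positive constants that depend only on $(M,\kappa,\eta)$ and may change from line to line. For a function on $\mathcal X$, $\|\cdot\|$ is the $L_2$ norm under the law of $X$. On $\mathbb R^K$ we use $\langle u,w\rangle=K^{-1}\sum_au_aw_a$ and $|w|=\langle w,w\rangle^{1/2}$. The usual Euclidean norm is $\|\cdot\|_2$.

**Assumption 2.1 (Identification and overlap).** $Y=Y(A)$, $Y(a)\perp A\mid X$, and $\eta/K\le\pi_a(x)\le1/(\eta K)$ for all $a$ and $x$.

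**Assumption 2.2 (Group structure).** $\mathcal A$ is partitioned into at most $M$ unknown groups $\mathcal G_b$, each of size at least $\kappa K$, and $\mu_a=f_b$ for $a\in\mathcal G_b$.

**Assumption 2.3 (Doubly robust scores).** We are given functions $\hat\mu_a:\mathcal X\to[-1,1]$ and $\hat\pi_a\ge\eta/K$, fixed independently of the sample, such that $\|\pi_a/\hat\pi_a-1\|\,\|\mu_a-\hat\mu_a\|\le n^{-1/2}$ for every $a$.

*Remark 2.4.* Assumption 2.3 holds if, for each treatment, one of the two working functions is exact. In particular, it holds with $\hat\mu_a=0$ whenever the propensity scores are known. It is a real restriction when both functions must be estimated from small arms. Our lower bounds use *uniform trials*, in which $\pi_a=\hat\pi_a=1/K$, $\hat\mu_a=0$, $Y\in\{\pm1\}$, and the law of $X$ is known.

The score vector $\Gamma\in\mathbb R^K$ has entries
$$\Gamma_a=\hat\mu_a(X)+\frac{\mathbb I(A=a)}{\hat\pi_a(X)}\{Y-\hat\mu_a(X)\}.$$
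For $w\in\mathbb R^K$ and bounded $\phi$,
$$|\langle w,\Gamma\rangle|\le|w|+\frac{2|w_A|}{\eta},\qquad \mathbb E\{\langle w,\Gamma\rangle^2\mid X\}\le C|w|^2,\qquad |\mathbb E\{(\Gamma_a-\mu_a)\phi\}|\le\frac{\|\phi\|_\infty}{\sqrt n}.\tag{1}$$
The second bound follows from the first and overlap. The third follows from $\mathbb E(\Gamma_a\mid X)-\mu_a=(\pi_a/\hat\pi_a-1)(\mu_a-\hat\mu_a)$.

## 3 Methodology

**Theory roadmap.** Section 3.1 finds the minimax regret when the learner is an optimizer. Section 3.2 replaces the black box by a hardness assumption. Section 3.3 gives the iterative procedure and its matching lower bound. Proofs are in Appendix A.

### 3.1 Fusion Around a Policy Optimizer

Let $\mathcal D$ be a class of at most $e^H$ maps $\mathcal X\to\{1,\dots,M\}$. The benchmark is the best rule obtained by attaching treatments to the labels of some $d\in\mathcal D$:
$$R_{\mathcal D}(\hat d)=\max_{d\in\mathcal D}\ \max_{a_1,\dots,a_M\in\mathcal A}\mathbb E\,\mu_{a_{d(X)}}(X)-V(\hat d).$$

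A *fit* submits a finitely supported reward table $g:\mathcal X\times\{1,\dots,M\}\to\mathbb R$ and receives a maximizer of $\sum_xg(x,d(x))$ over $\mathcal D$. A *$Q$-fit procedure* sees the data and accesses $\mathcal D$ only through at most $Q$ adaptively chosen fits. Its other computation is unlimited, and it may output any randomized rule.

The following procedure simply guesses, in the manner of information-set decoding (Prange, 1962).

**Algorithm 1: Fusion by random subsets**

Let $k=\min\{\lceil\kappa K\rceil,\lfloor\log Q/(2M\log(e/\kappa))\rfloor\}$. Repeat steps 1–3 a total of $Q$ times.

1. Draw independent uniform $k$-subsets $B_1,\dots,B_M$ of $\mathcal A$.
2. Fit $d\in\mathcal D$ on the first half of the data. Each patient contributes the reward $\Gamma_{B_j}=k^{-1}\sum_{a\in B_j}\Gamma_a$ to label $j$.
3. Record the rule that draws a treatment uniformly from $B_{d(x)}$.

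Output the recorded rule with the largest average of $\Gamma_{B_{d(X)}}$ on the second half.

**Theorem 3.1 (Minimax regret with $Q$ fits).** *There are $c,C>0$ such that the following holds whenever $C\le\log Q\le cH$. Put*
$$r=\min\left\{1,\ \sqrt{\frac Hn\cdot\frac K{\min\{K,\log Q\}}}\right\}.$$

*(i) Under Assumptions 2.1–2.3, Algorithm 1 has $R_{\mathcal D}(\hat d)\le Cr$ with probability at least $0.9$.*

*(ii) Suppose $n\ge K\log K$. For every $Q$-fit procedure there are a class of at most $e^H$ rules, an exact optimizer for it, and a two-group uniform trial satisfying Assumptions 2.1–2.3, such that $R_{\mathcal D}(\hat d)\ge cr$ with probability at least $0.9$.*

*Remark 3.2.* With known groups, one fit gives regret of order $\sqrt{H/n}$. In the range of the theorem, and when $r<1$, matching this rate with unknown groups takes $\exp(cK)$ fits. Part (ii) allows arbitrary signed weights, penalties and stopping rules. It also allows the procedure to fit a correctly specified outcome model. In the hard instance, minimizing any loss that is additive over patients, over such a model, costs two fits.

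### 3.2 Fusion Without a Black Box

A *parity trial* is a uniform trial with $X$ uniform on $\mathbb F_2^p$ and two groups, each of size at least $K/3$. In one group $Y=(-1)^{s^\top X}$ for an unknown $s$. In the other, $Y$ is a fair sign.

With known groups, Gaussian elimination finds an optimal rule from $O(p)$ patients. With unknown groups, elimination within each arm needs $O(Kp)$ patients when $K$ is polynomial in $p$. With unlimited time, $O(p+K)$ patients give regret at most $1/4$, by Theorem 3.1(i).

*Learning parity with noise (LPN) is hard at rate $\rho$* if no probabilistic polynomial-time algorithm distinguishes, with constant advantage, polynomially many pairs $(x,s^\top x+e)$ from uniform pairs. Here the secret $s$ and the vectors $x$ are uniform on $\mathbb F_2^p$, and the errors $e$ are independent Bernoulli$(\rho)$ bits.

**Theorem 3.3 (Polynomial-time barrier).** *Let $K,m\to\infty$ be polynomially bounded, efficiently computable integer functions of $p$, with $m\ge\log K$. Suppose LPN is hard at rate $1/(16m)$. Then no polynomial-time procedure can, in every parity trial with $n=Km$ patients, output an efficiently evaluable rule with $R(\hat d)\le1/4$ with probability at least $1/2$.*

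*Remark 3.4.* Hardness at rates of order $p^{-1/2}$ is a standard assumption (Alekhnovich, 2003). Taking $K=p^j$, it limits pooling to $O(K^{1/(2j)})$ treatments. So no fixed positive power of $K$ is attainable in general. Hardness at rates of order $\log^2p/p$ (Brakerski et al., 2019) limits pooling to $O(\log^2p)$ treatments. Golowich et al. (2024) give other reductions for LPN with dependent noise.

### 3.3 Fusion Around a Moment Learner

Many learners use the outcome only through moments $\mathbb E\{f(X)\phi(X)\}$. The gradient of the squared or logistic loss of a differentiable model has this form, apart from terms that involve only $X$. So do the correlations used in boosting.

**Definition 3.5 (Moment learner).** A *$(T,q,\tau)$ moment learner* is a deterministic algorithm that poses at most $q$ queries $\phi:\mathcal X\to[-1,1]$ in at most $T$ rounds, and then outputs a function $\mathcal X\to[-1,1]$. Its queries may depend on answers from earlier rounds, and it may depend on the law of $X$. It *learns $f$ to accuracy $\epsilon$* if its output $\hat f$ satisfies $\|\hat f-f\|\le\epsilon$ whenever every answer is within $\tau$ of $\mathbb E(f\phi)$. We take $\tau,\epsilon\in(0,1]$.

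With known groups, answering each round by fresh sample means takes $n_0\approx T\tau^{-2}\log q$ patients. Doing so arm by arm takes $Kn_0$.

#### 3.3.1 The iterative procedure

For a fold of $N$ patients with empirical mean $\mathbb P_N$, write $Z(\phi)=\mathbb P_N\{\Gamma\phi(X)\}\in\mathbb R^K$. The procedure maintains $M$ *anchor* functions, whose moment vectors provide signed weights on the treatments. It runs the learner on the weighted data and guesses up to $k$ corrections to the answers. If $k$ corrections do not suffice, their sum provides a better anchor.

Fix a small constant $c_0\in(0,1]$, and set
$$\delta=c_0\sqrt k\,\tau,\qquad S=\lceil M\log_2(1+4/\delta^2)\rceil+1,\qquad \mathcal C=\{\beta\in\delta\mathbb Z^M:\|\beta\|_2\le\kappa^{-1/2}/\delta\}.$$

**Algorithm 2: Iterative fusion**

Split the first half of the data into $S(T+4)$ folds of equal size $N$. Start with anchors $\psi_1=\dots=\psi_M=0$ and an empty list $\mathcal L$. Repeat steps 1–4 for $S$ stages.

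1. *Weights.* On a new fold, compute $w_j=Z(\psi_j)$ for $j\le M$.
2. *Runs.* Reserve one new fold for each round, shared by all runs of this stage. For every $\beta\in\mathcal C$ and every sequence of at most $k$ pairs $(i,\varsigma)\in\{1,\dots,q\}\times\{\pm1\}$, run the learner as follows.
   - Set $w=\sum_j\beta_jw_j$ and $h=0$.
   - Once a round's queries are posed, add $\varsigma\tau\phi_i/2$ to $h$ for each pair $(i,\varsigma)$ such that the $i$th query $\phi_i$ belongs to this round.
   - Answer each query $\phi$ of the round by $\langle w,Z(\phi)\rangle+\mathbb P_N(h\phi)$.
   - Add the learner's output to $\mathcal L$.
3. *Candidates.* On a new fold, turn the final $h$ of each run into the candidate $h/(\mathbb P_Nh^2+k\tau^2)^{1/2}$.
4. *Exchange.* Compute $Z$ and $Z'$ on two new folds. Among all tuples obtained by replacing one anchor with one candidate, adopt the tuple that maximizes $\det\big(I+\delta^{-2}[\langle Z(\psi_i),Z'(\psi_j)\rangle]_{i,j\le M}\big)$.

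Then use the second half of the data.

5. *Selection.* For each $a$, let $\tilde\mu_a\in\mathcal L$ minimize the squared error on the patients with $A=a$.
6. *Fusion.* Choose $M$ representative treatments in turn, each farthest from those already chosen in the empirical $L_2$ distance between the $\tilde\mu_a$. Fuse every treatment with its nearest representative. Output $\hat d(x)=\arg\max_a\tilde\mu_a(x)$, where $a$ ranges over the representatives.

The individual devices have precedents. Correcting a hypothesis by a violated query appears in Feldman (2012), and enumerating mistakes appears in Ben-David et al. (2009). Exchanging vectors to increase a determinant follows Awerbuch & Kleinberg (2008). Feldman et al. (2008) combine a maximum-volume basis with a grid search to learn mixtures.

#### 3.3.2 Guarantee and optimality

**Theorem 3.6 (Fusion for every moment learner).** *Suppose Assumptions 2.1–2.3 hold and a $(T,q,\tau)$ moment learner learns each $f_b$ to accuracy $\epsilon$. Let $1\le k\le\min\{K,\tau^{-2}\}$ be an integer, let $L=\log(2nq)$, and suppose*
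$$n\ \ge\ \frac{CTL^2}{\tau^2}\sqrt{\frac Kk}\ +\ CK\left(TL^2k^2+\frac{kL}{\epsilon^2}\right).\tag{2}$$
*Then Algorithm 2 runs the learner at most $C\tau^{-2M-1}(2q+1)^k$ times, and the following hold with probability at least $1-1/n$.*

*(i) $\max_a\|\tilde\mu_a-\mu_a\|\le C\epsilon$ and $R(\hat d)\le C\epsilon$. No separation between groups is needed.*

*(ii) If there are exactly $M$ groups and $\|f_b-f_{b'}\|\ge C\epsilon$ for all $b\ne b'$, the fused groups are the true groups.*

A *$Q$-run procedure* may run a moment learner $Q$ times, feed it any answers, and see all its queries and outputs. It has no other access to the learner, and its own computation is unlimited.

**Theorem 3.7 (Matching lower bound).** *Let $q=\lceil3\log Q\rceil+16$ and $\tau\le1/(4q)$, and suppose*
$$n\le\frac1{16\tau^2}\max\left\{1,\sqrt{K/q}\right\}.$$
*For every $Q$-run procedure there are a two-group uniform trial satisfying Assumptions 2.1–2.3 and a $(1,q,\tau)$ moment learner that learns both outcome functions exactly, such that $R(\hat d)\ge1/4$ with probability at least $0.9$.*

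*Remark 3.8.* The number $Q$ of runs in Theorem 3.6 satisfies $\log Q\le CkL$. Hence the two theorems agree up to powers of $L$ and the factor $T$ whenever $\tau$ is small enough for the first term of (2) to dominate. The factor $T$ is also present in $n_0$. With $k=1$ and fixed $M$, Algorithm 2 takes polynomial time, provided the learner does and its queries and outputs can be evaluated efficiently. It then pools $\sqrt K$ treatments up to logarithms.

## 4 Examples

We take $k=1$ and suppress logarithmic factors.

**Sparse interactions.** Let $\phi_1,\dots,\phi_p$ be orthonormal and bounded by one, such as products of independent fair signs. Suppose each $f_b$ is a combination of at most $s$ of them. A learner can query all of them with $\tau=\epsilon/(2\sqrt s)$, keep the answers exceeding $\tau$ in magnitude, and clip the resulting series to $[-1,1]$. Zero coefficients are discarded, and the others have error at most $2\tau$. Theorem 3.6 gives regret $O(\epsilon)$ from $\tilde O\{(s\sqrt K+K)/\epsilon^2\}$ patients. For $K\ge s^2$, this is $\tilde O(\epsilon^{-2})$ patients per treatment.

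**Tree ensembles.** Let $\phi_1,\dots,\phi_p$ be arbitrary functions bounded by one, such as trees, and let the law of $X$ be known. Suppose $f_b=g(\theta_b^\top\phi)$, where $\|\theta_b\|_1\le B$ with $B\ge1$, and $g:\mathbb R\to[-1,1]$ is known, nondecreasing and 1-Lipschitz. A learner can query every $\phi_j$ and return any $\hat f=g(\hat\theta^\top\phi)$ in the model whose moments match the answers within $\tau$. Then
$$\|\hat f-f_b\|^2\le\mathbb E\{(\hat f-f_b)(\hat\theta-\theta_b)^\top\phi\}\le4B\tau.$$
So $\tilde O(B^2\sqrt K/\epsilon^4+K/\epsilon^2)$ patients suffice. The same learner run arm by arm uses $\tilde O(B^2K/\epsilon^4)$.

## 5 Conclusion

The benefit of fusion depends on the interface to the learner. In the worst case, polynomially many calls to a policy optimizer pool logarithmically many treatments. Polynomially many runs of a moment learner pool about $\sqrt K$, and no general procedure does substantially better.

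These lower bounds concern the worst learner of each type, so particular classes may allow more pooling. Our constants depend on $M$, and the cost of Algorithm 2 is exponential in $M$. We have not evaluated it numerically. Growing $M$, very unequal arms, and nuisance estimates too poor for Assumption 2.3 remain to be studied.

## A Proof

Both black-box lower bounds use the following prior on group signs $z\in\{\pm1\}^K$. The odd coordinates are independent and fair, and $z_{2j}=-z_{2j-1}$. Each sign then occurs at least $K/3$ times. Since $\cosh y\le e^{y^2/2}$,
$$\mathbb E\exp\Big(\sum_at_az_a\Big)\le\exp\Big(\sum_at_a^2\Big)\qquad\text{for all }t\in\mathbb R^K.\tag{3}$$

### A.1 Two lemmas

Let $\nu_0$ be the uniform law on a finite sign cube. A *halfspace* is a subset of the cube of the form $\{s:w^\top s\ge t\}$. Sets defined by a strict inequality also have this form.

The first lemma says that a sub-Gaussian random bias cannot make any rare halfspace likely. Its Step 2 is a reverse Chernoff bound, in the spirit of Montgomery-Smith (1990) and Keller & Klein (2019).

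**Lemma A.1.** *Let $\vartheta$ be a random vector with entries in $[-1,1]$ such that $\mathbb Ee^{\vartheta^\top u}\le e^{\Lambda\|u\|_2^2}$ for all $u$. Given $\vartheta$, draw independent signs with means $\vartheta_i$, and let $\nu$ be their marginal law. Then every halfspace $\mathcal S$ satisfies*
$$\nu(\mathcal S)\le\{144\,\nu_0(\mathcal S)\}^{1/(16+64\Lambda)}.$$

*Proof.* The claim is trivial if $\mathcal S$ is empty. Otherwise, lower $t$ slightly without changing $\mathcal S$, so that $t<\|w\|_1$. If $t\le0$, then $\nu_0(\mathcal S)\ge1/2$ and the claim is again trivial.

In the remaining case there is $\lambda>0$ such that $u_i=\tanh(\lambda w_i)$ satisfies $w^\top u=t$. Put
$$I=\sum_i\{\lambda w_iu_i-\log\cosh(\lambda w_i)\}.$$
The $i$th term is the Kullback–Leibler divergence of a sign with mean $u_i$ from a fair sign. Pinsker's inequality gives $\|u\|_2^2\le2I$.

**Step 1** (Bound $\nu(\mathcal S)$ above). Given $\vartheta$, Chernoff's bound shows that the probability of $\mathcal S$ is at most
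$$e^{-\lambda t}\prod_i\{\cosh(\lambda w_i)+\vartheta_i\sinh(\lambda w_i)\}=e^{-I}\prod_i(1+\vartheta_iu_i)\le e^{-I+\vartheta^\top u}.$$
Let $\beta=1/(1+4\Lambda)$. Since $\min\{1,y\}\le y^\beta$,
$$\nu(\mathcal S)\le\exp(-\beta I+2\beta^2\Lambda I)\le e^{-\beta I/2}.$$

**Step 2** (Bound $\nu_0(\mathcal S)$ below). Let $u_i'=\operatorname{sign}(u_i)$ if $|u_i|>1/2$, and $u_i'=u_i$ otherwise. Then $w^\top u'\ge t$ and $\|u'\|_2^2\le8I$. Let $\nu'$ be the product law with mean $u'$.

Under $\nu'$, the variable $W=w^\top(s-u')$ is a sum of independent centered terms. Each nonconstant term has kurtosis $(1+3u_i^2)/(1-u_i^2)\le3$. Hence $\mathbb EW^4\le3(\mathbb EW^2)^2$, and Hölder's inequality gives $(\mathbb E|W|)^2\ge\mathbb EW^2/3$. Also
$$\mathbb E|W|=2\,\mathbb EW_+\le2\{\mathbb EW^2\,\mathbb P(W\ge0)\}^{1/2}.$$
Therefore $\nu'(\mathcal S)\ge\mathbb P(W\ge0)\ge1/12$, which also holds if $W\equiv0$. By Cauchy–Schwarz,
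$$\frac1{144}\le\nu'(\mathcal S)^2\le\nu_0(\mathcal S)\prod_i(1+u_i'^2)\le\nu_0(\mathcal S)\,e^{8I}.$$
Combining the two steps proves the lemma. ∎

Let $v(\phi)=(\mathbb E\mu_a\phi)_{a\in\mathcal A}$, and let $P_W$ denote orthogonal projection onto a subspace $W\subseteq\mathbb R^K$.

**Lemma A.2.** *Suppose Assumptions 2.1 and 2.3 hold. Fix a subspace $W$ and a function $\psi$ with $\|\psi\|\le2$ and $\|\psi\|_\infty\le B$. If $1\le B^2\le t$ and $KB^2t\le N\le n$, then with probability at least $1-e^{-t}$,*
$$|P_W\{Z(\psi)-v(\psi)\}|\le C\sqrt{(\dim W+t)/N}.$$

*Proof.* By (1), for each unit vector $w$ the variable $\langle w,\Gamma\rangle\psi(X)$ has variance at most $C$ and magnitude at most $C\sqrt KB$. Summing over an orthonormal basis of $W$ gives $\mathbb E|P_W(Z-\mathbb EZ)|\le C\sqrt{\dim W/N}$.

Talagrand's inequality (Bousquet, 2002) concerns a centered empirical process indexed by functions with variance at most $\sigma^2$ and magnitude at most $b$. With probability at least $1-e^{-t}$, its supremum is at most twice its expectation plus $C(\sigma\sqrt{t/N}+bt/N)$. Apply this to the unit sphere of $W$, and note that $\sqrt KBt/N\le\sqrt{t/N}$. Finally, (1) gives $|\mathbb EZ(\psi)-v(\psi)|\le B/\sqrt n\le\sqrt{t/N}$. ∎

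### A.2 Proof of Theorem 3.1

**Part (i).** Regret is at most 2, so assume $r<1$. For $C$ large, the integer $k$ in Algorithm 1 is positive and of order $\min\{K,\log Q\}$.

Let $(d^*,a_1^*,\dots,a_M^*)$ attain the benchmark. A uniform $k$-subset lies within a given group with probability at least $\binom{\lceil\kappa K\rceil}k/\binom Kk\ge(\kappa/e)^k$. So a repetition has every $B_j$ inside the group of $a_j^*$ with probability at least $Q^{-1/2}$. Except with probability $e^{-\sqrt Q}$, some repetition has this property. Condition on all the subsets and fix one such repetition.

By (1), for any fixed $d$ the variable $\Gamma_{B_{d(X)}}$ has magnitude and variance at most $CK/k$. Its mean is within $M/\sqrt n$ of the value of the associated rule. Bernstein's inequality shows that its half-sample average is within $Cr$ of that value, except with probability $2e^{-2H}$.

A union bound over $\mathcal D$ shows that the fixed repetition records a rule with regret at most $Cr$. A union bound over the $Q\le e^H$ recorded rules shows that the final selection loses at most $Cr$ more. The total failure probability is at most $e^{-\sqrt Q}+4e^{-H}\le0.1$.

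**Part (ii).** Choosing the constants appropriately, we may assume that $Q$, $H$ and $H/\log Q$ are as large as needed.

**Step 1** (A random instance). Let $X$ be uniform on $N_0=10^6n^2$ points, and identify labels 1 and 2 with signs. The class consists of $D=\lfloor e^H\rfloor$ independent uniform sign functions $s_1,\dots,s_D$. The optimizer breaks ties by the smallest index. Every fit then maximizes a linear form $w^\top s_j$ over $j$.

Draw $J$ uniformly from $\{1,\dots,D\}$, draw $z$ from the prior in (3), and set
$$\mu_a=\gamma z_as_J,\qquad\gamma=c_1r,$$
where $c_1$ is a small constant. The benchmark value is $\gamma$.

**Step 2** (A decoy run). Run the procedure with the same data and random seed, but optimize only over $j\ne J$. This run is determined by
$$\Omega=(\text{data},\ \text{seed},\ J,\ (s_j)_{j\ne J}).$$
Let $\mathcal S_t$ be the set of sign functions that would win its $t$th fit if placed at index $J$. This is a halfspace determined by $\Omega$.

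The real optimizer returns index $J$ at some point exactly when $\mathrm{Hit}=\bigcup_{t\le Q}\{s_J\in\mathcal S_t\}$ occurs. Otherwise the two runs agree.

Let $\mathbb P_0$ be the law under which the $Y_i$ are fair signs independent of everything else. Under $\mathbb P_0$, the index $J$ is independent of the real run, and $s_J$ is uniform given $\Omega$. Therefore
$$\mathbb E_0\,\nu_0(\mathcal S_t)\le\mathbb P_0(\mathrm{Hit})\le Q/D\le e^{-H/2}.\tag{4}$$

**Step 3** (Hits are rare when $\log Q\ge K$). The likelihood ratio $\prod_i\{1+\gamma z_{A_i}s_J(X_i)Y_i\}$ has second moment $(1+\gamma^2)^n\le e^{c_1^2H}$ under $\mathbb P_0$. Cauchy–Schwarz and (4) give $\mathbb P(\mathrm{Hit})\le0.02$.

**Step 4** (Hits are rare when $\log Q<K$). Let $E$ be the event that the $X_i$ are distinct and no arm has more than $m=8n/K$ patients. Since $n\ge K\log K$, Chernoff's bound gives $\mathbb P(E^c)\le10^{-6}+Ke^{-m}\le0.01$.

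On $E$, averaging the likelihood ratio over $s_J$ gives 1 for every $z$. Thus $\Omega$ has the same law on $E$ under $\mathbb P$ and $\mathbb P_0$, and $z$ keeps its prior given $\Omega$. Given $(\Omega,z)$, the values of $s_J$ are independent. Their means are $\vartheta(X_i)=\gamma z_{A_i}Y_i$ on the sample and zero elsewhere.

For any $u$, we have $\vartheta^\top u=\sum_az_at_a$, where $t_a=\gamma\sum_{i:A_i=a}Y_iu(X_i)$. By Cauchy–Schwarz, $\sum_at_a^2\le m\gamma^2\|u\|_2^2$. By (3), Lemma A.1 therefore applies with
$$\Lambda=m\gamma^2\le8c_1^2H/\log Q.$$
For small $c$ and $c_1$, we have $16+64\Lambda\le H/(8\log Q)$ and $144e^{-H/2}\le e^{-H/4}$. Lemma A.1, Jensen's inequality and (4) now give
$$\mathbb P(\mathrm{Hit}\cap E)\le Q\,(144e^{-H/2})^{1/(16+64\Lambda)}\le1/Q.$$
Again $\mathbb P(\mathrm{Hit})\le0.02$.

**Step 5** (The decoy rule has little value). The decoy output has value $V=\gamma N_0^{-1}\sum_x\zeta(x)s_J(x)$. Here $\zeta(x)\in[-1,1]$ is the mean sign of the treatment it chooses at $x$. Given $(\Omega,z)$, the function $\zeta$ is fixed and the values of $s_J$ off the sample are independent fair signs. Hence
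$$\mathbb E|V|\le\gamma(n/N_0+N_0^{-1/2})\le0.002\gamma.$$
By Markov's inequality and Steps 3–4, the real regret is at least $\gamma/2$ with probability at least $0.9$. Some fixed instance has the same property. ∎

### A.3 Proof of Theorem 3.3

We turn a successful procedure into an LPN distinguisher.

**Step 1** (Make each batch clean or random). Let $B=16m$. Arrange $KB$ challenge pairs into $K$ batches $(\mathbf X_a,\mathbf y_a)$, where $\mathbf X_a\in\mathbb F_2^{B\times p}$. Draw independent uniform invertible $B\times B$ matrices $R_a$ over $\mathbb F_2$, and replace each batch by $(R_a\mathbf X_a,R_a\mathbf y_a)$.

Uniform batches remain uniform. Suppose instead that $\mathbf y_a=\mathbf X_as+\mathbf e_a$. Then $R_a\mathbf X_a$ is uniform and independent of $(R_a,\mathbf e_a)$. The new error $R_a\mathbf e_a$ is zero with probability $(1-1/B)^B$, and is otherwise uniform on the nonzero vectors. Equivalently, it is zero with probability
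$$\alpha=\frac{(1-1/B)^B-2^{-B}}{1-2^{-B}}\longrightarrow\frac1e,$$
and is otherwise uniform on all of $\mathbb F_2^B$. These two cases are the two groups of a parity trial. Since $1/3<1/e<2/3$, both groups have size at least $K/3$ with probability tending to one.

**Step 2** (Simulate a trial). Draw $2n$ independent uniform treatments. Give each patient the next unused row of that treatment's batch, converting its label $y$ to $(-1)^y$. Some batch runs out with probability at most $Ke^{-16m}\to0$.

Run the procedure, subject to its polynomial time bound, on the first $n$ patients. On the remaining patients, compute
$$\hat V=\frac Kn\sum_i\mathbb I\{A_i=\hat d(X_i)\}Y_i.$$
This estimates $V(\hat d)$ without bias and has variance at most $1/m\to0$. Accept if $\hat V\ge1/8$.

For a uniform challenge, every rule has value zero, so the acceptance probability is $o(1)$. For an LPN challenge, the optimal value is at least $1/2$. Regret at most $1/4$ then implies $V(\hat d)\ge1/4$, so the acceptance probability is at least $1/2-o(1)$. This contradicts hardness at rate $1/B$. ∎

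### A.4 Proof of Theorem 3.6

Let $U\subseteq\mathbb R^K$ be the space of vectors that are constant on groups. Then $\dim U\le M$, $v(\phi)\in U$ and $|v(\phi)|\le\|\phi\|$. The vector $e_b=K\mathbf 1_{\mathcal G_b}/|\mathcal G_b|$ satisfies
$$|e_b|\le\kappa^{-1/2},\qquad\langle e_b,v(\phi)\rangle=\mathbb E(f_b\phi).$$
For a tuple of functions with Gram matrix $G=[\langle v(\psi_i),v(\psi_j)\rangle]$, define the potential $\Delta=\det(I+\delta^{-2}G)$. We show that each stage either learns every $f_b$ or doubles $\Delta$.

**Step 1** (Constants). The number of runs is at most $S|\mathcal C|(2q+1)^k\le C\tau^{-2M-1}(2q+1)^k$. Since $n\ge\tau^{-2}$, this is at most $e^{CkL}$, and $S\le CL$.

The constant $c_0$ is fixed in Step 5, as a function of $M$ and $\kappa$ only. Next set $\ell=C_2kL$ with $C_2$ large, and put
$$\alpha=C_3\sqrt{\ell/N},\qquad\sigma=C_3\sqrt{(K+\ell)/N},$$
with $C_3$ large enough for the uses of Lemma A.2 below.

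By (2), $N$ exceeds an arbitrarily large constant multiple of $L(\tau^{-2}\sqrt{K/k}+Kk^2)$. Also $\alpha^2\le CkL/N$ and $\alpha\sigma\le CL\sqrt{Kk}/N$. Thus, for any prescribed small constant $\varrho$, choosing the constant in (2) large ensures
$$\alpha\le\varrho\delta,\qquad\alpha\sigma\le\varrho\delta^2,\qquad Kk\ell\le\varrho N.\tag{5}$$

**Step 2** (Concentration). Call $\psi$ *admissible* if $\|\psi\|\le2$ and $\|\psi\|_\infty\le\sqrt k$. Each fold is independent of the functions evaluated on it, so all bounds below are applied conditionally on earlier folds.

Every run has $\|h\|_\infty\le k\tau/2$. Bernstein's inequality and (5) give
$$\big|\mathbb P_Nh^2-\|h\|^2\big|\le\tfrac12\|h\|^2+Ck^2\tau^2\ell/N\le\tfrac12(\|h\|^2+k\tau^2).\tag{6}$$
Hence all candidates, and so all anchors, are admissible. Lemma A.2 with $B=\sqrt k$ and $t=\ell$ gives
$$|P_U\{w_j-v(\psi_j)\}|\le\alpha,\qquad|w_j-v(\psi_j)|\le\sigma.\tag{7}$$
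On the exchange folds write $\xi=Z-v$ and $\xi'=Z'-v$. For all anchors and candidates $\psi,\psi'$, the same lemma gives
$$|P_U\xi(\psi)|,\ |P_U\xi'(\psi)|\le\alpha,\qquad|\xi(\psi)|\le\sigma,\qquad|\langle\xi(\psi),\xi'(\psi')\rangle|\le\alpha\sigma.\tag{8}$$
For the last bound, condition on the first exchange fold and take $W=\operatorname{span}\{\xi(\psi)\}$.

There are at most $e^{CkL}$ inequalities in (6)–(8) over all stages. For $C_2$ large, they all hold except with probability $1/(3n)$.

**Step 3** (Determinants are estimated within a factor of two). Fix an $M$-tuple. Let $\Phi,E,E':\mathbb R^M\to\mathbb R^K$ have columns $v(\psi_j)$, $\xi(\psi_j)$ and $\xi'(\psi_j)$, and let $*$ denote the adjoint. The estimated Gram matrix $\hat G$ satisfies
$$\hat G-G=\Phi^*P_UE'+(P_UE)^*\Phi+E^*E'.$$
Put $G_\delta=\delta^2I+G$. We have $\|\Phi G_\delta^{-1/2}\|_{\rm op}\le1$ and $\|G_\delta^{-1/2}\|_{\rm op}\le1/\delta$. By (5) and (8), the matrix $\Xi=G_\delta^{-1/2}(\hat G-G)G_\delta^{-1/2}$ satisfies
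$$\|\Xi\|_{\rm op}\le2\sqrt M\,\alpha/\delta+M\alpha\sigma/\delta^2\le1/(2M).$$
The ratio of the estimated potential to the true one is $\det(I+\Xi)$. It is positive because $\|\Xi\|_{\rm op}<1$. All singular values of $I+\Xi$ are within $1/(2M)$ of one, so the ratio lies in $[1/2,2]$.

**Step 4** (An ideal run for each group). Fix a stage and a group $b$. Let $\Phi$ have columns $v(\psi_j)$ for the current anchors, and let $\tilde\Phi$ have columns $P_Uw_j$. Then $\|\Phi\|_{\rm op}\le2\sqrt M$, and (7) gives $\|\tilde\Phi-\Phi\|_{\rm op}\le\delta\le1$.

Let $\beta^\circ$ minimize $|e_b-\tilde\Phi\beta|^2+\delta^2\|\beta\|_2^2$, and put $u^\circ=e_b-\tilde\Phi\beta^\circ$. Comparison with $\beta=0$ and the normal equations give
$$|u^\circ|\le\kappa^{-1/2},\qquad\|\beta^\circ\|_2\le\kappa^{-1/2}/\delta,\qquad\tilde\Phi^*u^\circ=\delta^2\beta^\circ.$$
Round each coordinate of $\beta^\circ$ toward zero to obtain $\beta\in\mathcal C$ with $\|\beta-\beta^\circ\|_2\le\sqrt M\delta$. Set $w=\sum_j\beta_jw_j$ and $u=e_b-P_Uw$. The preceding bounds imply
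$$|u|\le C_1,\qquad\|\Phi^*u\|_2\le C_1\delta,\tag{9}$$
where $C_1$ depends only on $M$ and $\kappa$. Also $|w|\le C(1+\sigma/\delta)$, because $|P_Uw|\le|e_b|+|u|$ and, by (7), $|P_{U^\perp}w_j|\le\sigma$.

Define $F=K^{-1}\sum_au_a\mu_a$. Then $\|F\|\le C_1$ and $\mathbb E(F\phi)=\langle u,v(\phi)\rangle$.

The *ideal run* uses this $\beta$ and chooses its corrections as follows. In each round, while fewer than $k$ corrections have been made and some query of that round has $|\mathbb E\{(F-h)\phi\}|>\tau/2$, it adds $\pm\tau\phi/2$ to $h$, using the sign of that expectation. The resulting run is one of those that Algorithm 2 enumerates. Its queries and its function $h$ in a round do not depend on that round's fold.

Each correction lowers $\|F-h\|^2$ by at least $\tau^2/4$. In particular, $\|h\|\le2C_1$ throughout. The error of an answer, relative to $\mathbb E(f_b\phi)$, is
$$\langle w,Z(\phi)-v(\phi)\rangle+(\mathbb P_N-\mathbb E)(h\phi)+\mathbb E\{(h-F)\phi\}.\tag{10}$$
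Apply Lemma A.2 with $W=\operatorname{span}(w)$, $B=1$ and $t=\ell/k$. By (5), the first term of (10) has magnitude at most
$$|w|\alpha/\sqrt k\le C(\alpha+\alpha\sigma/\delta)/\sqrt k\le\tau/4.$$
Bernstein's inequality bounds the second term by $C\sqrt{\ell/(kN)}+C\tau\ell/N\le\tau/4$.

These two bounds are needed only for the at most $SMq\le e^{CL}$ queries of ideal runs. Since $\ell/k=C_2L$, they all hold except with probability $1/(3n)$.

If the ideal run makes fewer than $k$ corrections, the last term of (10) is at most $\tau/2$ in magnitude for every query. All answers are then within $\tau$, and the output is within $\epsilon$ of $f_b$.

**Step 5** (Otherwise the potential doubles). Suppose the ideal run makes $k$ corrections. Then $2\mathbb E(Fh)-\|h\|^2\ge k\tau^2/4$, so $\mathbb E(Fh)\ge(\|h\|^2+k\tau^2)/8$. By (6), its candidate $\psi$ satisfies
$$\langle u,v(\psi)\rangle\ge\sqrt k\,\tau/12.$$
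Let $\Sigma=\delta^2I+\Phi\Phi^*$. By (9), $\langle u,\Sigma u\rangle\le2C_1^2\delta^2$. Cauchy–Schwarz gives
$$\langle v(\psi),\Sigma^{-1}v(\psi)\rangle\ge\frac1{288\,C_1^2c_0^2}\ge8(M+1),$$
where $c_0$ is chosen to ensure the last inequality. By the matrix determinant lemma, appending $\psi$ to the anchors multiplies $\Delta$ by at least $8(M+1)$.

The potential of these $M+1$ functions is the sum of all principal minors of $\delta^{-2}G$, including the empty minor. The minors are nonnegative, and the full minor vanishes because $\dim U\le M$. Every other minor survives the removal of at least one function. So some removal retains at least a fraction $1/(M+1)$ of the potential.

Hence some exchange multiplies $\Delta$ by at least 8. By Step 3, the exchange that the algorithm selects multiplies it by at least 2.

Initially $\Delta=1$, and Hadamard's inequality gives $\Delta\le(1+4/\delta^2)^M<2^S$ throughout. So there is a stage in which every ideal run makes fewer than $k$ corrections. The list $\mathcal L$ therefore contains a function within $\epsilon$ of each $f_b$.

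**Step 6** (Selection and fusion). For $g\in\mathcal L$, consider the excess loss $\mathbb I(A=a)\{(Y-g)^2-(Y-\mu_a)^2\}$. It is bounded by 4 and has mean $\mathbb E\{\pi_a(g-\mu_a)^2\}$. Its second moment is at most 16 times that mean.

By Bernstein's inequality, its average on the second half differs from its mean by at most half the mean plus $C\ell/n$. The same holds for $(g-g')^2$ with $g,g'\in\mathcal L$. These bounds hold simultaneously for all $a,g,g'$, except with probability $1/(3n)$. Overlap and (2) then give
$$\|\tilde\mu_a-\mu_a\|^2\le C(\epsilon^2+K\ell/n)\le C\epsilon^2.$$

Empirical distances within a group are therefore at most $C_4\epsilon$ for some constant $C_4$. Suppose a treatment were farther than $C_4\epsilon$ from all $M$ representatives. By the farthest-first rule, these $M+1$ treatments would be pairwise farther apart than $C_4\epsilon$. This is impossible with at most $M$ groups. So each treatment's estimate is within $C\epsilon$ of its representative's estimate, in both the empirical and the population norm.

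For each group $b$, let $a(b)$ be the representative of one of its members. Pointwise,
$$\max_a\mu_a-\mu_{\hat d}\le\sum_b|f_b-\tilde\mu_{a(b)}|+\sum_{a\text{ a representative}}|\tilde\mu_a-\mu_a|.$$
Taking expectations proves (i).

Under the separation in (ii), every treatment's representative lies in its own group. There are $M$ groups and $M$ representatives, so each group has exactly one. This proves (ii). ∎

### A.5 Proof of Theorem 3.7

**Step 1** (A random learner). Let $X=(X_0,W)$ be uniform on $\{1,\dots,N_0\}\times\{\pm1\}^q$, with $N_0=10^6n^2$. For $\theta\in\{\pm1\}^q$, draw uniform sign functions $s_\theta$ of $X_0$, independently subject to $s_{-\theta}=-s_\theta$. Define
$$f_\theta(X)=2\tau\,\theta^\top W+\tfrac12s_\theta(X_0)\in[-1,1].$$
The learner queries $W_1,\dots,W_q$, forms the sign vector $\hat\theta$ of the answers, and outputs $f_{\hat\theta}$. Since $\mathbb E(f_\theta W_j)=2\tau\theta_j$, it learns every $f_\theta$ exactly.

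Draw $\theta$ uniformly, draw $z$ from the prior in (3), and set $\mu_a=z_af_\theta=f_{z_a\theta}$. The optimal value is $\mathbb E|f_\theta|=\mathbb E(s_\theta f_\theta)=1/2$.

**Step 2** (A decoy learner). Replace $s_{\pm\theta}$ in the learner by an independent copy, leaving the data unchanged. The resulting learner is independent of $(\theta,z,s_\theta,\text{data})$. The real and decoy executions agree unless the decoy execution submits answers with sign vector $\pm\theta$. Call this event $\mathrm{Hit}$.

Let $\mathbb P_1$ be the law under which the outcome mean is $2\tau z_A\theta^\top W$. Let $\mathbb P_0$ be the law under which outcomes are fair signs. When the sampled values of $X_0$ are distinct, averaging over $s_\theta$ turns the true law into $\mathbb P_1$. Hence
$$\mathbb P(\mathrm{Hit})\le\mathbb P_1(\mathrm{Hit})+10^{-6}.$$
Under $\mathbb P_0$, the decoy execution is independent of $\theta$, so $\mathbb P_0(\mathrm{Hit})\le2Q\,2^{-q}$.

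**Step 3** (Change of measure). The event $\mathrm{Hit}$ is determined by $\theta$, the decoy learner, the data and the seed. We may therefore average the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ over $z$. With $z'$ an independent copy of $z$, the second moment of this averaged ratio is
$$\mathbb E\big(1+4\tau^2q\langle z,z'\rangle\big)^n\le\mathbb Ee^{4n\tau^2q\langle z,z'\rangle}\le\exp\Big(\min\{4n\tau^2q,\ 16n^2\tau^4q^2/K\}\Big)\le e^{q/4}.$$
The second inequality uses $|\langle z,z'\rangle|\le1$ and (3). The third uses the bound on $n$. By Cauchy–Schwarz and the choice of $q$,
$$\mathbb P_1(\mathrm{Hit})\le(2Q\,2^{-q}e^{q/4})^{1/2}\le0.05.$$

**Step 4** (Value of the decoy rule). The linear part of $f_\theta$ contributes at most $2\tau\sqrt q\le1/8$ to the value of any rule. Given the decoy execution, $\theta$ and $z$, the values of $s_\theta$ off the sample are independent fair signs. As in Step 5 of Appendix A.2, the expected magnitude of the contribution of $s_\theta/2$ is at most $(n/N_0+N_0^{-1/2})/2\le0.001$.

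The decoy rule therefore has value at most $1/4$, except with probability $0.01$. Together with Steps 2–3, this shows that the real regret is at least $1/4$ with probability at least $0.9$. Some fixed learner and trial have the same property. ∎
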